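\documentclass[letterpaper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof-of}[1]{\noindent{\bf Proof of #1}\hspace*{1em}}{\qed\medskip}
\newenvironment{remark}{\noindent{\bf Remark}\hspace*{1em}}{\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\hpl}{\widehat{\mathrm{pl}}}
\newcommand{\hbad}{\widehat{\mathrm{bad}}}

\begin{document}

\title{Learning True Explanations from Randomly Masked Examples}
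\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

To perform {\em abduction} is to look for a hypothesis that would account for a condition of interest. In the learning formulation of \citet{juba16}, studied further by \citet{zmj17}, the hypothesis is a $k$-DNF $h$ on $n$ attributes. It is judged against a condition $c$ on the distribution that produced the examples:
\begin{compactenum}
\item {\em Plausibility:} $h$ is true with probability at least $\mu$.
\item {\em Entailment:} given that $h$ is true, $c$ fails with probability at most $\epsilon$.
\end{compactenum}

\citet{jlm17} carried this task over to examples with hidden attributes. They count $h$ as holding only when one of its terms is provable from what was observed. This makes sense for every way of hiding attributes, but the resulting probabilities depend on the observer as well as on the world. Suppose that each attribute is revealed independently with probability $p$, and that there is no background knowledge. An example satisfying just one term may be counted with probability only $p^k$, while an example satisfying many disjoint terms is almost always counted. Both criteria can therefore be distorted by a factor close to $p^{-k}$, however large the sample is. We ask: {\em how many partial examples does it take to find an explanation whose true plausibility and true error rate meet the targets up to a factor $1\pm\gamma$?}

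Even evaluating one given $r$-term $k$-DNF is a difficulty. \citet{dg95} handle statistical queries that depend on logarithmically many attributes. Waiting for all the attributes of $h$ to be revealed can take $p^{-kr}$ examples, and replacing $h$ by an approximating polynomial \citep{sherstov18} gives a bound of $\exp(\tilde O(n^{k/(k+1)}))$. The case $k=1$ is the problem of {\em lossy population recovery} \citep{drwy12,wy12}. \citet{ms13} solved it in polynomial time, and \citet{psw17} found its optimal exponent; see also \citet{dos20}. Those methods rest on the fact that the number of true literals seen in an example is binomially distributed. For $k\geq2$ the terms overlap, and this fails. Although learning from restricted or erased views has a long literature \citep{bd98,erasures}, we know of no earlier bound for $k\geq 2$ that is polynomial in $r$ and $n$.

We answer the question for all fixed $k$ and $p$. Put
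\[
\beta=\max\{1,\ p^{-k}-1\}.
\]
The true probability of any $k$-DNF, under any distribution, can be estimated to within $\gamma$ from $O(\gamma^{-2\beta})$ partial examples, independently of $n$ and $r$. Concretely for abduction, when an $r$-term explanation exists,
\[
O\!\left(\frac{r\log n}{\epsilon\mu}\,\gamma^{-2\beta}\right)\text{ examples suffice, and }\
\Omega\!\left(\frac{r}{\epsilon\mu}\,\gamma^{-2\beta+\eta}\right)\text{ are necessary}
\]
for every $\eta>0$, in the range of parameters given in Theorem~\ref{lower}. So the usual rate $\gamma^{-2}$ survives exactly when $p\geq2^{-1/k}$. If half of the attributes are hidden, the exponent is $6$ for $2$-DNFs and $14$ for $3$-DNFs. In polynomial time, we obtain true plausibility $(1-\gamma)\mu$ with true error rate $O(r\log(1/\gamma)\,\epsilon)$, and we also learn $k$-decision lists under every distribution.

The upper bounds come from an identity that removes the overlaps. For every hypergraph with nonempty edges of size at most $k$, there is an integer random variable $N\geq0$ such that, simultaneously for all $p\in(0,1]$,
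\[
\Pr[\text{a $p$-random set of vertices contains no edge}]=\E\,(1-p^k)^N .
\]
Thus the hypergraph behaves exactly like a random number of {\em disjoint} edges. This reduces $k$-DNFs at rate $p$ to population recovery at rate $p^k$, with no loss.

\section{Preliminaries}

An {\em example} is a pair $(x,c)\in\{0,1\}^n\times\{0,1\}$ drawn from an unknown, arbitrary distribution $D$. The coordinates of $x$ are the attributes that explanations may use, and $c$ is the value of the condition to be explained. A {\em term} is a conjunction of literals on distinct attributes. We write $T$ for the set of terms with at most $k$ literals, including the empty term.

\subsection{Random Masking}

A {\em partial example} $(\rho,c)$ is obtained by revealing each $x_i$ with a known probability $p_i$, independently of everything else, and replacing it by $*$ otherwise. We take $c$ to be recorded. If it is masked at random too, we may discard the examples that lack it. A term is {\em witnessed} in $\rho$ if all of its literals are revealed and true.

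\begin{definition}[Visibility]
Let $0<\theta<1$. A DNF is {\em $\theta$-visible} if, for each of its terms, the product of the $p_i$ over the attributes of that term is at least $\theta$. We put $\beta=\beta(\theta)=\max\{1,(1-\theta)/\theta\}$.
\end{definition}

Whenever we speak of $k$-DNFs or $k$-decision lists, all $p_i$ equal a fixed rational $p\in(0,1)$, and $\theta=p^k$. We assume $n\geq2$, $\epsilon,\mu\in(0,1]$ and $\gamma,\delta\in(0,1/2]$. The symbol $\eta$ denotes an arbitrarily small positive constant. Implied constants and degrees of polynomials depend only on $\theta$, $\eta$ and, where it appears, $k$.

\subsection{Population Recovery}

Suppose that each of $N$ objects is seen independently with probability $\theta$. We would like a function of the number seen whose expectation tells us whether $N=0$. The following is the upper bound of \citet[equations (16)--(20) and Proposition 9]{psw17}.

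\begin{lemma}[Polyanskiy, Suresh and Wu]\label{psw}
For all $\theta,\gamma\in(0,1)$ and every $d$, there is $g:\{0,\ldots,d\}\to\mathbb R$ with $\|g\|_\infty\leq2\gamma^{1-\beta(\theta)}$ and
$\left|\E\, g(\Bin(N,\theta))-\mathbf 1[N=0]\right|\leq\gamma$ for $0\leq N\leq d$.
\end{lemma}

We use it in the following form.

\begin{lemma}[Weights]\label{weights}
There is $w:\{0,1,\ldots\}\to\mathbb R$ with $\|w\|_\infty=O(\gamma^{1-\beta})$ such that
\[
w(0)=0\qquad\text{and}\qquad |\E\,w(\Bin(N,\theta))-1|\leq\gamma\quad\text{for all }N\geq1 .
\]
If we allow $\|w\|_\infty=O(\gamma^{1-\beta-\eta/2})$, we may also require $w(j)=1$ for all $j>J$, where $J=O(\log(1/\gamma))$. For rational $\theta$, such a $w$ can be found in time $\mathrm{poly}(1/\gamma)$.
\end{lemma}

\begin{proof-of}{Lemma \ref{weights}}
Apply Lemma~\ref{psw} with accuracy $\gamma/4$, pass to a pointwise convergent subsequence as $d\to\infty$, and divide by $g(0)\geq1/2$. Now $g(0)=1$, and $|\E\,g(\Bin(N,\theta))|\leq\gamma/2$ for all $N\geq1$. Take $w=1-g$.

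For the second part, fix $\lambda<1$ so close to $1$ that $\theta'=\theta\lambda/(1-\theta+\theta\lambda)$ has $\beta(\theta')\leq\beta+\eta/2$. Let $g$ be as above for $\theta'$, and put $\tilde g(j)=\lambda^jg(j)$. Then
\[
\E\,\tilde g(\Bin(N,\theta))=(1-\theta+\theta\lambda)^N\,\E\,g(\Bin(N,\theta')),
\]
which has absolute value at most $\gamma/2$ for $N\geq1$. Setting $\tilde g(j)=0$ for $j>J$ changes it by at most $\lambda^J\|g\|_\infty$, and this is at most $\gamma/2$ for some $J=O(\log(1/\gamma))$. Take $w=1-\tilde g$. For any function with this support and norm bound, the constraints for $N$ larger than a suitable $O(\log(1/\gamma))$ hold automatically, by a Chernoff bound on $\Pr[\Bin(N,\theta)\leq J]$. Hence $w$ can be found by a linear program with $O(\log(1/\gamma))$ variables and constraints.
\end{proof-of}

\section{Abduction against the Ground Truth}

We judge an explanation on the complete examples, which the learner does not get to see. Write
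\[
\pl(h)=\Pr_D[h(x)=1],\qquad \bad(h)=\Pr_D[h(x)=1\text{ and }c=0].
\]

\begin{definition}[Ground-Truth Abduction]
We are given $r,\mu,\epsilon,\gamma$ and independent partial examples. We are promised that some $k$-DNF $h^*$ with at most $r$ terms has $\pl(h^*)\geq\mu$ and $\bad(h^*)\leq\epsilon\,\pl(h^*)$. {\em Ground-truth abduction with factor $K$} is the task of finding a $k$-DNF $h$ with
\begin{compactenum}
\item $\pl(h)\geq(1-\gamma)\mu$ {\em (Plausibility)}
\item $\bad(h)\leq K\epsilon\,\pl(h)$ {\em (Entailment)}
\end{compactenum}
\end{definition}

\subsection{Choice of Formulation}

These are the criteria of \citet{juba16}, imposed on data of the kind considered by \citet{jlm17}. The latter allow arbitrary masking, and some restriction is needed before the ground truth is determined at all. It is not enough that the mask be independent of the example. If exactly one of $x_1,x_2$ is revealed, chosen by a fair coin, then the uniform distributions on $\{00,11\}$ and on $\{01,10\}$ give the same partial examples. Yet $x_1\vee x_2$ has plausibility $1/2$ under the first and $1$ under the second.

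We have left out the knowledge base because it does not affect our bounds. The algorithms need none, and the lower bound holds even if the learner is told the support of $D$, and hence every formula that is always true.

\section{Effective Number of Terms}

An example satisfying many disjoint terms has many independent chances to show that $h$ is true. We now assign a number of independent chances to an arbitrary family of terms. The number will be random.

Let $V$ be a finite set with weights $\alpha_v\geq0$. Let $H$ be a family of subsets of $V$, called {\em edges}, each of weight $\alpha(e)=\sum_{v\in e}\alpha_v\leq1$. The main case is that all weights are $1/k$ and all edges have size at most $k$. For $q\in(0,1]$, let $S_q\subseteq V$ contain each $v$ independently with probability $q^{\alpha_v}$, and put
\[
F_H(q)=\Pr[S_q\text{ contains no edge of }H].
\]
We use the conventions $0^0=1$, $(1-q)^\infty=0$ and $\Bin(\infty,\theta)=\infty$.

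\begin{theorem}[Effective Number]\label{mixture}
There is a random variable $N(H)\in\{0,1,\ldots,\infty\}$, unique in distribution, such that
\[
F_H(q)=\E\,(1-q)^{N(H)}\qquad\text{for all }q\in(0,1].
\]
It has the following properties.
\begin{compactenum}
\item If $H$ has no edges then $N(H)=0$. Otherwise $N(H)\geq1$.
\item Let $H[S]=\{e\in H:e\subseteq S\}$. If we draw $S_\theta$ and then draw $N(H[S_\theta])$, the result is distributed as $\Bin(N(H),\theta)$.
\end{compactenum}
\end{theorem}

For instance, take $H=\{\{1,2\},\{1,3\}\}$ with weights $1/2$, and write $u=1-q$. Then
\[
F_H(q)=1-2q+q^{3/2}=\tfrac12u+\tfrac38u^2+\tfrac1{16}u^3+\cdots .
\]
These two overlapping edges count as one disjoint edge with probability $1/2$, as two with probability $3/8$, and occasionally as more than two.

The proof combines the formula of \citet{margulis74} and \citet{russo81} with the familiar device of splitting a union according to its first satisfied term, as in \citet{klm89}.
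\medskip

\begin{proof-of}{Theorem \ref{mixture}}
The function $F_H(1-u)$ is a finite linear combination of powers $(1-u)^a$, so it has a power series $\sum_j\pi_ju^j$ converging for $|u|<1$. We show that all $\pi_j\geq0$, by induction on $|V|$. If $V$ is empty, then $F_H$ is the constant $0$ or $1$.

Call $v$ {\em pivotal} for $S$ if $S\cup\{v\}$ contains an edge and $S\setminus\{v\}$ does not. The probability of containing no edge is multilinear in the inclusion probabilities, and its partial derivative for $v$ is $-\Pr[v\text{ is pivotal}]$. By the chain rule,
\[
-F_H'(q)=\sum_{v\in V}\alpha_v\,q^{\alpha_v-1}\Pr[v\text{ is pivotal for }S_q].
\]
Fix an ordering $<$ of the edges. If $v$ is pivotal for $S$, there is a first edge $e\ni v$ with $e\setminus\{v\}\subseteq S$. For a given $e\ni v$, the vertex $v$ is pivotal with first edge $e$ exactly when $e\setminus\{v\}\subseteq S$ and $S\setminus e$ contains no member of
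\[
H_{v,e}=\{f\setminus e:\ f\in H,\ v\notin f\}\ \cup\ \{f\setminus e:\ f\in H,\ v\in f,\ f<e\}.
\]
These two conditions concern disjoint sets of vertices, so they hold together with probability $q^{\alpha(e)-\alpha_v}F_{H_{v,e}}(q)$. Therefore
\begin{equation}\label{recursion}
\frac{d}{du}F_H(1-u)=\sum_{e\in H}\sum_{v\in e}\alpha_v\,(1-u)^{-(1-\alpha(e))}\,F_{H_{v,e}}(1-u).
\end{equation}
Since $1-\alpha(e)\geq0$, the series $(1-u)^{-(1-\alpha(e))}$ has nonnegative coefficients. The family $H_{v,e}$ lives on the smaller set $V\setminus e$ and its edges have weight at most $1$, so by induction $F_{H_{v,e}}(1-u)$ has nonnegative coefficients too. Thus \eqref{recursion} gives $\pi_j\geq0$ for $j\geq1$. Also $\pi_0=F_H(1)$, which is $1$ if $H$ has no edges and $0$ otherwise.

Letting $u\uparrow1$ shows that $\sum_j\pi_j\leq1$. We let $N(H)$ equal $j$ with probability $\pi_j$, and $\infty$ with the remaining probability. Uniqueness of power series gives uniqueness, and the value of $\pi_0$ gives the first property. (If every edge has positive weight, then $F_H(q)\to1$ as $q\to0$, and so $N(H)$ is finite.)

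For the second property, the intersection of independent copies of $S_\theta$ and $S_q$ is distributed as $S_{\theta q}$. Hence, for all $q\in(0,1]$,
\[
\E\,(1-q)^{N(H[S_\theta])}=\E\,F_{H[S_\theta]}(q)=F_H(\theta q)=\E\,(1-\theta q)^{N(H)}=\E\,(1-q)^{\Bin(N(H),\theta)} .
\]
Comparing coefficients completes the proof.
\end{proof-of}

\section{Ground-Truth Abduction Algorithm}

Let $h$ be a $\theta$-visible DNF. Take $V$ to be the set of attributes, with weights $\alpha_i=\log p_i/\log\theta$. Then the set of revealed attributes is distributed as $S_\theta$, and the attributes of each term have total weight at most $1$. Let $H_\rho$ be the family of attribute sets of those terms of $h$ that are witnessed in $\rho$. Given $w$ from Lemma~\ref{weights}, extended by $w(\infty)=1$, we define the {\em score}
\[
Y_h(\rho)=\sum_{0\leq j\leq\infty}w(j)\Pr[N(H_\rho)=j].
\]
This is a deterministic function of $h$ and $\rho$. We use it in place of the unknown value $h(x)$.

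\begin{theorem}[Estimation]\label{estimation}
Let $h$ be any $\theta$-visible DNF, let $C\subseteq\{0,1\}$, and put $P=\Pr_D[h(x)=1,\ c\in C]$. Let $\nu\in(0,1]$, and use weights of accuracy $\gamma/2$. Then the average $\hat P$ of $Y_h(\rho)\mathbf 1[c\in C]$ over
\[
m=O\!\left(\gamma^{-2\beta}\nu^{-1}\log(1/\delta)\right)
\]
partial examples satisfies $|\hat P-P|\leq\gamma\max\{P,\nu\}$ with probability at least $1-\delta$. For $k$-DNFs, at the cost of a further factor $\gamma^{-\eta}$ in $m$, the estimate can be computed in time $\mathrm{poly}(n,m)$.
\end{theorem}

We write $\hpl(h)$ and $\hbad(h)$ for the estimates with $C=\{0,1\}$ and $C=\{0\}$. Algorithm~\ref{alg} uses them in one of two modes. The greedy mode follows the scheme of \citet{jlm17}, which first discards terms that make too many errors and then covers greedily.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
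\Input{Parameters $r,\mu,\epsilon,\gamma,\delta$ and a mode}
\Output{A $k$-DNF explanation $h$}
\Begin{
In exhaustive mode, set $R=r$ and $\xi=\gamma/10$.\;
In greedy mode, set $R=\lceil2r\ln(2/\gamma)\rceil$ and $\xi=\gamma/(16r)$.\;
Draw enough partial examples for Theorem~\ref{estimation} with accuracy $\xi$, with $\nu=\epsilon\mu$, and with failure probability $\delta/(2(|T|+1)^R)$.\;
\eIf{the mode is exhaustive}{
\Return any $h$ with at most $r$ terms, $\hpl(h)\geq(1-\xi)\mu$ and $\hbad(h)\leq(1+3\xi)\epsilon\,\hpl(h)$.\;
}{
\For{$\mu'=\mu,2\mu,4\mu,\ldots$ with $\mu'\leq1$}{
$T'\gets\{t\in T:\hbad(t)\leq3\epsilon\mu'\}$ and $h\gets$ false.\;
If $T'\neq\emptyset$, repeat $R$ times: add to $h$ a term $t\in T'$ maximizing $\hpl(h\vee t)$.\;
\lIf{$\hpl(h)\geq(1-3\gamma/4)\mu'$}{\Return $h$}
}}}
\caption{Ground-Truth Abduction}\label{alg}
\end{algorithm}

\begin{theorem}[Ground-Truth Abduction]\label{main}
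Fix $k$ and $p$. With probability at least $1-\delta$, Algorithm~\ref{alg} solves ground-truth abduction as follows.
\begin{compactenum}
\item In exhaustive mode it achieves factor $1+\gamma$, using
\[
m=O\!\left(\frac{r\log n+\log(1/\delta)}{\epsilon\mu}\,\gamma^{-2\beta}\right)
\]
partial examples. With a further factor $\gamma^{-\eta}$ in $m$, it runs in time $n^{O(r)}\mathrm{poly}(m)$.
\item In greedy mode it achieves factor $O(r\log(1/\gamma))$, in time polynomial in $n$, $r$, $1/\mu$, $1/\epsilon$, $1/\gamma$ and $\log(1/\delta)$.
\end{compactenum}
\end{theorem}

\subsection{Proof of the Main Theorem}

We begin with the accuracy and the cost of the estimates.
\medskip

\begin{proof-of}{Theorem \ref{estimation}}
Fix an example $(x,c)$, and let $H_x$ be the family of attribute sets of the terms of $h$ that $x$ satisfies. If $S$ is the revealed set, then $H_\rho=H_x[S]$. If $h(x)=0$, then $H_\rho$ has no edges and $Y_h(\rho)=w(0)=0$. If $h(x)=1$, then $N(H_x)\geq1$, so Theorem~\ref{mixture} and Lemma~\ref{weights} give
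\[
\E[Y_h(\rho)\mid x,c]=\E\,w(\Bin(N(H_x),\theta))\in[1-\gamma/2,\ 1+\gamma/2].
\]
Let $W=\max\{1,\|w\|_\infty\}$ and $Z=Y_h(\rho)\mathbf 1[c\in C]$. It follows that
\[
|\E Z-P|\leq\gamma P/2,\qquad |Z|\leq W,\qquad \E Z^2\leq W^2P .
\]
Put $\bar P=\max\{P,\nu\}$. By Bernstein's inequality,
\[
\Pr\left[|\hat P-\E Z|>\gamma\bar P/2\right]\leq
2\exp\left(-\frac{m\gamma^2\bar P^2/4}{2W^2P+2W\gamma\bar P/3}\right)\leq
2\exp\left(-\frac{m\gamma^2\nu}{12W^2}\right).
\]
The two bounds on $W$ in Lemma~\ref{weights} give the two sample sizes.

With the second choice of weights, $Y_h(\rho)=1-\sum_{j\leq J}(1-w(j))\Pr[N(H_\rho)=j]$. So we need only $F_{H_\rho}(1-u)$ modulo $u^{J+1}$, which we compute with the usual bounded search tree for hitting sets. A vertex is absent from $S_{1-u}$ with probability $z=1-(1-u)^{1/k}$, a series with rational coefficients and no constant term. If $H$ has no edges then $F_H=1$. Otherwise, choose an edge $\{v_1,\ldots,v_\ell\}$, where $0\leq\ell\leq k$, and condition on its first absent vertex:
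\[
F_H=\sum_{i=1}^{\ell}z(1-z)^{i-1}F_{H_i},\qquad
H_i=\{f\setminus\{v_1,\ldots,v_{i-1}\}:\ f\in H,\ v_i\notin f\}.
\]
Each level contributes a factor divisible by $u$, so we may stop at depth $J+1$. The tree has at most $k^{J+1}=\mathrm{poly}(1/\gamma)$ leaves.
\end{proof-of}

We turn to Theorem~\ref{main}. By a union bound, with probability at least $1-\delta$ every $h$ with at most $R$ terms satisfies
\begin{equation}\label{accurate}
|\hpl(h)-\pl(h)|\leq\xi\max\{\pl(h),\mu\},\qquad
|\hbad(h)-\bad(h)|\leq\xi\max\{\bad(h),\epsilon\mu\}.
\end{equation}
We assume \eqref{accurate} for the rest of the proof.

\paragraph{Soundness.}
Suppose the exhaustive mode returns $h$. Then $\pl(h)\geq(1-2\xi)\mu$, which gives plausibility. In particular $\mu\leq2\,\pl(h)$, so $\hpl(h)\leq(1+2\xi)\pl(h)$. Since $\xi\leq1/20$,
\[
\bad(h)\leq\frac{\hbad(h)+\xi\epsilon\mu}{1-\xi}
\leq\frac{(1+3\xi)(1+2\xi)+2\xi}{1-\xi}\,\epsilon\,\pl(h)\leq(1+10\xi)\,\epsilon\,\pl(h).
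\]
This is entailment with factor $1+\gamma$.

Suppose the greedy mode returns $h$ at the value $\mu'$. Then $\pl(h)\geq(1-3\gamma/4-\xi)\mu'\geq(1-\gamma)\mu'$. Every $t\in T'$ has $\bad(t)\leq6\epsilon\mu'$, by \eqref{accurate} and $\xi\leq1/2$. Hence $\bad(h)\leq6R\epsilon\mu'\leq12R\,\epsilon\,\pl(h)$.

\paragraph{Completeness.}
It remains to see that something is returned. In exhaustive mode $h^*$ passes the test, because $\hpl(h^*)\geq(1-\xi)\pl(h^*)$, $\hbad(h^*)\leq(1+\xi)\epsilon\,\pl(h^*)$, and $(1+\xi)/(1-\xi)\leq1+3\xi$.

\begin{claim}\label{greedy}
If the greedy mode reaches the value $\mu'$ with $\mu'\leq\pl(h^*)<2\mu'$, then it returns an explanation there.
\end{claim}

\begin{proof-of}{Claim \ref{greedy}}
Each term of $h^*$ has $\bad(t)\leq2\epsilon\mu'$, and so belongs to $T'$. Consider a round in which the deficit $d=\mu'-\pl(h)$ exceeds $\gamma\mu'/2$. Since $\Pr[h^*\wedge\neg h]\geq d$, some term $t$ of $h^*$ has $\pl(h\vee t)\geq y$, where $y=\pl(h)+d/r\leq\mu'$. By \eqref{accurate}, $\hpl(h\vee t)\geq y-\xi\mu'$. The chosen term $t'$ has an estimate at least as large, so
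\[
\pl(h\vee t')\geq y-2\xi\mu'\geq\pl(h)+d/(2r).
\]
The deficit never increases, and $(1-1/(2r))^R\leq\gamma/2$. So after $R$ rounds it is at most $\gamma\mu'/2$, and then $\hpl(h)\geq(1-\gamma/2-\xi)\mu'\geq(1-3\gamma/4)\mu'$.
\end{proof-of}

\paragraph{Running time.}
As $|T|=O(n^k)$, the algorithm draws $O(\xi^{-2\beta}(R\log n+\log(1/\delta))/(\epsilon\mu))$ examples, with a further factor $\xi^{-\eta}$ if the estimates are to take polynomial time. The exhaustive mode computes at most $2(|T|+1)^r$ estimates, and the greedy mode computes $O(R|T|\log(2/\mu))$. This proves Theorem~\ref{main}.\qed

\subsection{Further Consequences}

Because Theorem~\ref{estimation} places no limit on the number of terms, it also applies to the decision lists of \citet{rivest87}. A {\em $k$-decision list} is a sequence of pairs $(t,b)\in T\times\{0,1\}$ whose last term is empty. It outputs the bit attached to the first true term.

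\begin{corollary}\label{lists}
Fix $k$ and $p$, and suppose $c$ is given by a $k$-decision list. Under any distribution, from partial examples and in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, we can find with probability $1-\delta$ a $k$-decision list whose error on complete examples is at most $\epsilon$.
\end{corollary}

\begin{proof-of}{Corollary \ref{lists}}
We run Rivest's algorithm with statistical queries, as in \citet{kearns98}. Let $h$ be the disjunction of the terms placed so far. For each unplaced $t$ and each $b$, use Theorem~\ref{estimation} with fresh examples to estimate
\[
\Pr[\neg h\wedge t\wedge c\neq b]=\Pr[(h\vee t)\wedge c\neq b]-\Pr[h\wedge c\neq b]
\]
to within $\epsilon/(2|T|)$, with failure probability $\delta/(2|T|^2)$. Append the pair with the least estimate, and stop once the empty term is placed. The first pair of the target list whose term is unplaced has value $0$. So each of the at most $|T|$ rounds adds at most $\epsilon/|T|$ to the error.
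\end{proof-of}

\begin{remark}
The sample bound of Theorem~\ref{estimation} also covers correlated masks caused by independent faults with known probabilities, where each fault hides a known set of attributes. Take $V$ to be the set of faults and $S$ the set of those that do not occur. Represent a term by the set of faults that would hide part of it. Then $H_\rho=H_x[S]$ is still determined by $\rho$, and the proof is unchanged, provided that each term is fully revealed with probability at least $\theta$.
\end{remark}

\section{Optimality of the Exponent}

The score ignores every term that is only partly revealed, so one might hope to do better by using them. In the worst case they do not improve the exponent.

\begin{theorem}[Lower Bound]\label{lower}
Fix $k$, $p$ and $\eta\in(0,1)$. For all sufficiently small $\gamma$ there is $r_0=O(\log(1/\gamma))$ such that the following hold for algorithms with success probability $3/4$.
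\begin{compactenum}
\item There is an $r_0$-term $k$-DNF $h$ such that, for every $\nu\in(0,1]$, estimating $\pl(h)$ to within $\gamma\max\{\pl(h),\nu\}$ requires $\Omega(\gamma^{-2\beta+\eta}/\nu)$ partial examples.
\item If $r\geq r_0$, $n\geq2r$, $\epsilon\leq1/4$ and $\mu\leq2^{-k-3}$, then ground-truth abduction with factor $1+\gamma$ requires $\Omega(r\gamma^{-2\beta+\eta}/(\epsilon\mu))$ partial examples. This holds however many terms the output may have, and even if the support of $D$ is known.
\end{compactenum}
\end{theorem}

In this range, Theorems~\ref{main} and~\ref{lower} determine the sample complexity up to a factor $\gamma^{-\eta}\log n$. We do not close that remaining gap.

\subsection{Proof of the Lower Bound}

We use the methods of Le Cam and Assouad; see \citet{tsybakov09}. Let $\Hel^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. This quantity is at most $2$, is jointly convex, and does not increase under randomized maps. The total variation distance between $m$ independent draws from $P$ and from $Q$ is at most $\sqrt{m\,\Hel^2(P,Q)}$.

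\paragraph{Two similar populations.}
The next claim is a version of the lower bound of \citet{psw17}, and follows their approach of building the two distributions from the coefficients of an analytic function. We include a proof because we need the dimension to be logarithmic.

\begin{claim}\label{pair}
For all sufficiently small $\Gamma>0$ there are $s=O(\log(1/\Gamma))$ and permutation-invariant distributions $Q_+,Q_-$ of full support on $\{0,1\}^s$ such that:
\begin{compactenum}
\item The probabilities $z_\pm=1-Q_\pm(0^s)$ satisfy $z_-\geq1/2$ and $z_+-z_-\geq\Gamma$.
\item After each bit is revealed with probability $\theta$, the two distributions have $\Hel^2\leq\Gamma^{2\beta-\eta/2}$.
\end{compactenum}
\end{claim}

\begin{proof-of}{Claim \ref{pair}}
Let $\beta'=\beta-\eta/8$, and let $\Delta$ be the closed complex disc with center $1-\theta$ and radius $\theta$. We first find a real polynomial $\varphi$ with
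\[
\varphi(0)=1/e,\qquad |\varphi|<1\text{ on the closed unit disc},\qquad |\varphi|<e^{-\beta'}\text{ on }\Delta .
\]
If $\theta\geq1/2$, take $\varphi=1/e$. Otherwise, for $0<\kappa<1$ put $\psi(u)=(1+\kappa u)/(1-\kappa u)$. This has positive real part on the closed unit disc. It maps $\Delta$ to a disc with leftmost point $\psi(1-2\theta)$, which tends to $\beta$ as $\kappa\to1$. So for $\kappa$ near $1$, a long enough Taylor polynomial of $e^{-\psi}$ will do.

For $a,b$ on the unit circle, write $A=1-\theta'+\theta'a$ and $B=1-\theta'+\theta'b$. By compactness we can fix $\theta'\in(\theta,1)$ and an open arc $I$ around $1$ such that $B\neq0$ and $|\varphi(A/B)|\leq e^{-\beta'}$ whenever $b\in I$. There is a constant $\lambda<1$ with $|B|\leq\lambda$ whenever $b\notin I$.

For an integer $L\geq1$, put $\zeta=e^{-\beta'L}$ and
\[
f(u)=(1-u)\varphi(u)^L=\sum_{j=0}^df_ju^j .
\]
Then $d=O(L)$, $|f_j|\leq2$, $\sum_jf_j=0$ and $f_0=e^{-L}$. Let $s=d+C_0L$ for a large integer constant $C_0$, and put $f_j=0$ for $j>d$. Under $Q_\pm$, choose $j\in\{0,\ldots,s\}$ with probability $(1\mp f_j/4)/(s+1)$, and then a uniformly random string with $j$ ones. Then $z_-\geq1/2$ and $z_+-z_-=e^{-L}/(2(s+1))$.

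For the moment, reveal bits at the higher rate $\theta'$. Let $\Lambda(i,i')$ be the probability of seeing $i$ ones and $i'$ zeros under $Q_-$, minus the same probability under $Q_+$. Then
\[
2(s+1)\sum_{i,i'}\Lambda(i,i')a^ib^{i'}=\sum_{j=0}^df_jA^jB^{s-j}.
\]
For $b\in I$ the right side equals $B^{s-1}(B-A)\varphi(A/B)^L$, which has modulus at most $2\zeta$. For $b\notin I$ its modulus is at most $2(d+1)\lambda^{C_0L}$, which is at most $2\zeta$ when $C_0$ is large. By Cauchy's estimate, $|\Lambda(i,i')|\leq\zeta/(s+1)$ for all $i,i'$.

The most likely number of revealed bits, $\ell=\lfloor(s+1)\theta'\rfloor$, has probability at least $1/(s+1)$. Conditioning on it and using symmetry, we see that the probabilities under $Q_+$ and $Q_-$ of finding exactly $i$ ones in $\ell$ fixed positions differ by at most $\zeta$. Each of these probabilities is at least $1/(2(s+1))$. Indeed, $Q_\pm\geq U/2$, where $U$ is the distribution with $j$ uniform. Equivalently, $U$ tosses $s$ coins with a common uniformly random bias, so under $U$ the number of ones in $\ell$ positions is uniform on $\{0,\ldots,\ell\}$.

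Given the number of ones, both marginals on these $\ell$ positions are uniform. Since $(\sqrt y-\sqrt{y'})^2\leq(y-y')^2/(y+y')$, the marginals have $\Hel^2\leq(s+1)^2\zeta^2$. The same bound follows for any smaller set of positions.

Now return to rate $\theta$. By Hoeffding's inequality, more than $\ell$ bits are revealed with probability at most $e^{-2(\theta'-\theta)^2s}$, which is at most $\zeta^2$ when $C_0$ is large. Averaging over the mask gives $\Hel^2\leq((s+1)^2+2)\zeta^2$. Finally, take the largest $L$ with $e^{-L}/(2(s+1))\geq\Gamma$. Then $L=(1-o(1))\ln(1/\Gamma)$, so $\Hel^2\leq\Gamma^{2\beta'-o(1)}\leq\Gamma^{2\beta-\eta/2}$.
\end{proof-of}

\paragraph{Encoding by parities.}
Apply Claim~\ref{pair} with $\theta=p^k$ and $\Gamma=40\gamma$. As in secret sharing, encode a bit by a {\em block} of $k$ attributes, uniformly random subject to having that bit as their parity. Any proper subset of a block is uniform. So a block masked at rate $p$ can be generated from its bit masked at rate $p^k$. If the bit is revealed, we output a full encoding of it. If not, we draw a mask conditioned on hiding something and fill the revealed places with fair bits. Hence the bound on $\Hel^2$ survives the encoding.

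A {\em group} consists of $s$ blocks. A {\em pattern} of the group is a term that specifies all $k$ attributes of one of its blocks, with odd parity. A group has $r_0=s2^{k-1}$ patterns.

For the first part of Theorem~\ref{lower}, let $h$ be the disjunction of the patterns of one group. With probability $\nu$ encode a string from $Q_\pm$, and otherwise encode $0^s$. Then $\pl(h)=\nu z_\pm\leq\nu$, and the two values differ by at least $40\gamma\nu$, so an estimator distinguishes the two cases. By convexity, their masked distributions have $\Hel^2\leq\nu\Gamma^{2\beta-\eta/2}$. The bound follows.

\paragraph{The abduction instances.}
Let $M=\lfloor r/r_0\rfloor$, and take $2M$ disjoint groups $(i,0),(i,1)$ for $1\leq i\leq M$. They use $2Msk\leq2r$ attributes, and we let the other attributes be independent fair bits. For $\sigma\in\{0,1\}^M$, call the groups $(i,\sigma_i)$ {\em preferred}. Put
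\[
\tau=\frac{\epsilon\mu}{(1-\epsilon)z_-}\leq3\epsilon\mu\leq\mu .
\]
The distribution $D_\sigma$ has three kinds of examples. In each, the blocks not mentioned are even.
\begin{compactenum}
\item With probability $2\mu$: $c=1$, and one uniformly random block is odd.
\item With probability $2\tau$: $c=0$, and one uniformly random group encodes a string drawn from $Q_-$ if the group is preferred, and from $Q_+$ if not.
\item With the remaining probability, which is at least $1/2$: $c=0$.
\end{compactenum}
The support does not depend on $\sigma$. Write $\good(h)=\pl(h)-\bad(h)$. The disjunction $h^*$ of all patterns of preferred groups has at most $r$ terms, $\good(h^*)=\mu$, and $\bad(h^*)=\tau z_-=\epsilon\mu/(1-\epsilon)$. So the promise holds.

For a $k$-DNF $h$ and a group $G$, let $a_G$ be the fraction of the patterns of $G$ that are terms of $h$. Let $A_-$ be the average of $a_G$ over the preferred groups, and $A_+$ the average over the others.

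\begin{claim}\label{decode}
If $h$ solves ground-truth abduction for $D_\sigma$ with factor $1+\gamma$, then $A_--A_+\geq1/2$.
\end{claim}

\begin{proof-of}{Claim \ref{decode}}
A term of $T$ that is not a pattern either specifies one whole block with even parity, or uses fewer than $k$ attributes of every block. Either way, it holds with probability at least $2^{-k}$ on examples of the third kind. If $h$ had such a term, then $\bad(h)\geq2^{-k-1}\geq4\mu$ while $\good(h)\leq2\mu$, which violates entailment. So $h$ consists of patterns, and
\[
\good(h)=\mu(A_-+A_+),\qquad \bad(h)\geq\tau(z_-A_-+z_+A_+).
\]
For the inequality, consider an example of the second kind whose group $G$ has an odd block. By symmetry, a uniformly chosen odd block displays a uniformly random pattern of $G$, and that pattern is in $h$ with probability $a_G$.

Combining these with entailment,
\[
\frac{\epsilon}{1-\epsilon}\left(1+\frac{\Gamma A_+}{A_-+A_+}\right)
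\leq\frac{\bad(h)}{\good(h)}\leq\frac{(1+\gamma)\epsilon}{1-(1+\gamma)\epsilon}
\leq\frac{\epsilon}{1-\epsilon}(1+2\gamma).
\]
Hence $A_+\leq(A_-+A_+)/20\leq1/10$. Also $\good(h)\geq(1-(1+\gamma)\epsilon)(1-\gamma)\mu\geq0.7\mu$ for small $\gamma$. So $A_-+A_+\geq0.7$, and the claim follows.
\end{proof-of}

\paragraph{Counting examples.}
Suppose an algorithm succeeds with probability $3/4$ from $m$ examples, and draw $\sigma$ uniformly. We always have $A_--A_+\geq-1$, so Claim~\ref{decode} gives
\[
\frac18\leq\E[A_--A_+]=\frac1M\sum_{i=1}^M\E\left[(-1)^{\sigma_i}\bigl(a_{(i,0)}-a_{(i,1)}\bigr)\right].
\]
Pair each $\sigma$ with the vector $\sigma'$ that differs from it only at $i$. Since $|a_{(i,0)}-a_{(i,1)}|\leq1$, the $i$th expectation is at most the largest total variation distance between the samples for such a pair. The mixtures $D_\sigma$ and $D_{\sigma'}$ differ in only two components, each of probability $\tau/M$. So their masked versions have $\Hel^2\leq(2\tau/M)\Gamma^{2\beta-\eta/2}$. We conclude that
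\[
m\geq\frac{M}{128\,\tau\,\Gamma^{2\beta-\eta/2}}
=\Omega\!\left(\frac{r}{\epsilon\mu}\,\gamma^{-2\beta+\eta}\right),
\]
using $M\geq r/(2r_0)$ and $r_0=O(\log(1/\gamma))$. This proves Theorem~\ref{lower}.\qed

\end{document}
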